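# Spare Binary Vectors for Convex Hull Linearizations of Products of Functions of Discrete Variables

Claude

*Autonomous unpublished manuscript*

A base-2 representation of a discrete variable usually leaves some binary vectors without a value, and excludes them. This paper assigns such vectors to the least and greatest values and obtains convex hull formulations of square-root size. Take a fixed number of functions with at most $n$ values each, where every nonextreme value is at least a fraction $2^{-B}$ of the range away from both extremes. All their products have a joint formulation with $(\sqrt n+B^2)(\log n)^{O(1)}$ variables and constraints whose relaxation, projected onto the binary and product variables, is the convex hull. No binary variables are added to the base-2 representation if a fixed fraction of its vectors is spare, and at most one per factor is added otherwise. With $O(\log\log n)$ more per factor, the size is $O(\sqrt n+B^2)$, which is worst-case optimal when $\log_2 n+1\le B=O(n^{1/4})$. For one function, the dependence on $B$ can be removed at a logarithmic cost. We also give a much larger lower bound for a restricted class of locally ideal formulations.

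*Key words:* integer programming; linearization; convex hull; extended formulation.

## 1. Introduction

Suppose that a function $f(x)$ of a discrete variable takes the $n$ values $\theta_1,\dots,\theta_n$. Adams and Henry (2012) attach to these values distinct binary vectors $v_j$ of length $\lceil\log_2 n\rceil$, and model $y=f(x)$ by

$$y=\sum_{j=1}^n\theta_j\lambda_j,\quad u=\sum_{j=1}^n v_j\lambda_j,\quad \sum_{j=1}^n\lambda_j=1,\quad \lambda\ge0,\quad u\text{ binary}.\tag{1}$$

This system is *locally ideal*: every extreme point of its relaxation has $u$ binary. For a product of $m$ functions with $n_1,\dots,n_m$ values, they give a system of size linear in $\sum_\ell n_\ell$, at the cost of this property. The property can be kept by using one multiplier for each of the $\prod_\ell n_\ell$ combinations of values.

Unless $n$ is a power of two, (1) excludes some binary vectors. Can these spare vectors be put to use, and how small can a formulation of full strength then be?

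To make the question precise, let $y_\ell=f_\ell(x_\ell)$ range over a set $S_\ell$ of $n_\ell\ge3$ real numbers, and put $n=\max_\ell n_\ell$. Let $X$ be the set of all resulting vectors $y=(y_J)$, where $y_J=\prod_{\ell\in J}y_\ell$ and $\emptyset\ne J\subseteq\{1,\dots,m\}$. A *formulation* is a bounded linear system in $y$, in variables $0\le u\le1$, and in auxiliary variables, such that $X$ is the set of $y$ attainable with $u$ binary. Its *size* is the number of variables plus the number of constraints.

It is a *hull formulation* if its projection onto $(u,y)$ has $u$ binary at every extreme point. The relaxation then optimizes every linear function of $(u,y)$ exactly, also after binary variables are fixed. Every locally ideal formulation is a hull formulation. The converse can fail, because an extreme point may project to a nonextreme point (Pashkovich and Weltge 2015). Our constructions are hull formulations, and we do not claim that they are locally ideal.

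Let $f_\ell^-$ and $f_\ell^+$ be the least and greatest members of $S_\ell$. Let $B$ be a positive integer such that, for each $\ell$, every other member is at distance at least $2^{-B}(f_\ell^+-f_\ell^-)$ from both. For integer data, the bit length of the largest range will do.

Theorem 2 gives, for fixed $m$, a hull formulation of size $(\sqrt n+B^2)(\log n)^{O(1)}$. It uses $\lceil\log_2n_\ell\rceil$ binary variables for factor $\ell$ when a fixed fraction of the vectors is spare, and at most one more in all cases. A slightly longer code gives size $O(\sqrt n+B^2)$. Thus, for moderate $B$, a hull formulation is asymptotically smaller than the weaker linear-size system. Section 4 supplies lower bounds.

Later logarithmic linearizations, such as those of Lu (2017) and An et al. (2018), refine the counts of variables and constraints. He and Tawarmalani (2022) give formulations with logarithmically many binary variables for discretized multilinear functions. To our knowledge, all of these have size at least linear in $n$. Vielma (2018) studies how the choice of binary vectors affects the size of ideal formulations, using one vector per alternative and no continuous auxiliary variables.

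Square-root bounds are known in other settings. Hrubeš and Talebanfard (2021) show that every subset of $\{0,1\}^D$ is the set of binary points of a polytope with an extended formulation of size $O(2^{D/2})$. That polytope need not be the convex hull. Kwan et al. (2022), building on Shitov (2014), obtain size $O(\sqrt n)$ for cyclic polygons and for random polytopes of fixed dimension. From these works we borrow three devices: splitting an index into two halves, sharing variables among well-separated points, and rescaling the shared variables.

Throughout, $m$ is fixed, and implied constants may depend on $m$ and on the parameter $\varepsilon$ introduced below. A *description* of a polytope is a bounded linear system that projects onto it. Multiplying its right-hand sides by a variable $\rho\ge0$ describes $\rho$ times the polytope. Consequently, if several polytopes have descriptions of sizes $s_i$, then the convex hull of their union has one of size $O(\sum_i s_i)$ (Balas 1998).

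## 2. Representations of Discrete Functions Using Spare Vectors

In this section we treat one function and drop the subscript $\ell$. Normalize its values by $t=(y-f^-)/(f^+-f^-)$, and let $T$ be the set of the $n-2$ normalized values lying strictly between 0 and 1. The following example shows what the spare vectors accomplish.

EXAMPLE 1. Let $0000$ and $1111$ carry two values from $T$. Give $t=0$ to the vectors of odd weight and $t=1$ to those of weight two, where *weight* means coordinate sum. The midpoint of $0000$ and $1111$ is also the midpoint of $1000$ and $0111$, and of $1100$ and $0011$. Above this point, the convex hull contains every $t\in[0,1]$. A relaxation can therefore lose all information about the two values there and still remain inside the hull.

Fix an integer $k\ge3$ and put $\Delta=16km$. For $c\in\{0,1\}^D$, the affine function

$$A_c(u)=\sum_{i:c_i=0}u_i+\sum_{i:c_i=1}(1-u_i),$$

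used by Li and Lu (2009), equals the distance $\|u-c\|_1$ on the unit cube. Define

$$\phi(v)=\sum_{i=1}^D\min\{v_i,1-v_i\},\qquad W=\{v\in[0,1]^D:\phi(v)\ge k\}.$$

A *layout* consists of disjoint nonempty subsets of $\{0,1\}^D$, called its *parts*, and a value $t(c)$ for each vector $c$ in their union $U$. Two parts are denoted $F^0$ and $F^1$, and the others are called *tables*. We require the following.

1. For $z\in\{0,1\}$, we have $t(c)=z$ on $F^z$. The polytope $\operatorname{conv}F^z$ contains $W$ and has a description of size $O(D^2)$.
2. Each table has the form $\{c_{ab}=(c'_a,c''_b):1\le a\le p,\ 1\le b\le q\}$, and its $pq$ members are at pairwise distance at least $\Delta$.
3. The values on the tables belong to $T$, and every member of $T$ occurs. Each table is sorted by columns: $t(c_{ab})\le t(c_{a'b'})$ whenever $b<b'$.

The construction of layouts rests on a standard fact about hypersimplices.

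**Observation.** A point of $[0,1]^D$ with integer weight is a convex combination of binary vectors of that weight.

LEMMA 1. *Let $D\ge k$ and let $h$ be an integer. The set $F$ of binary vectors with weight congruent to $h$ modulo $k$ is nonempty. Its convex hull contains $W$ and has a description of size $O(D^2)$.*

Proof of Lemma 1. Every residue occurs among the weights $0,\dots,D$. Given $v\in W$, put $g_i=\min\{v_i,1-v_i\}$. The segment from $v-g$ to $v+g$ lies in the cube, and the weight changes by at least $k$ on each of its halves. Each half therefore contains a point whose weight is an integer congruent to $h$. By the Observation, both points lie in $\operatorname{conv}F$, and hence so does $v$. Finally, $\operatorname{conv}F$ is the convex hull of at most $D+1$ slices of the cube, each of size $O(D)$. □

LEMMA 2.

*(a) Fix $\varepsilon\in(0,\frac12]$ and take $k=\lceil2/\varepsilon\rceil$. There is a layout with $D=\lceil\log_2(n/(1-\varepsilon))\rceil$ and at most $(D+1)^{2\Delta}$ tables, each having $p,q=O(\sqrt n)$.*

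*(b) Take $k=3$, and let $p\ge2$ and $q\ge1$ satisfy $n\le pq=O(n)$. There is a layout with a single $p\times q$ table and $D=\log_2n+O(\log\log n)$.*

Proof of Lemma 2. A ball of radius $\Delta-1$ in $\{0,1\}^d$ has at most $(d+1)^{\Delta-1}$ points. Color the vectors of each weight greedily. This partitions $\{0,1\}^d$ into at most $(d+1)^\Delta$ *classes*, each having constant weight and pairwise distances at least $\Delta$.

For (a), if $D<k$ then $W$ is empty, and $n$ singleton parts suffice. Otherwise, let $F^0$ and $F^1$ consist of the vectors with weights congruent to $h$ and $h+1$ modulo $k$. By averaging over $h$, we can choose them to contain at most $(2/k)2^D\le\varepsilon2^D$ vectors together. At least $n$ vectors remain.

Split the coordinates into two nearly equal halves, and partition each half-cube into classes. A product of two classes has constant weight, so it either lies in $F^0\cup F^1$ or avoids that set. Take the products of the latter kind as tables. Their sides are at most $2^{\lceil D/2\rceil}=O(\sqrt n)$. Map their vectors onto $T$ in any way, and then sort the values within each table. Lemma 1 gives requirement 1.

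For (b), the largest class in $\{0,1\}^d$ has at least $2^d/(d+1)^\Delta$ members. We can therefore select $p$ vectors from one class of length $\log_2p+O(\log\log n)$, and $q$ vectors from one class of length $\log_2q+O(\log\log n)$. Their product is the table, which we fill and sort as before. It has constant weight, and the other two residues modulo 3 supply $F^0$ and $F^1$. □

A member of a table $C$ is selected by two small systems of the type (1):

$$u=\Big(\sum_a\lambda_ac'_a,\ \sum_b\mu_bc''_b\Big),\qquad\sum_a\lambda_a=\sum_b\mu_b=1,\qquad\lambda,\mu\ge0.\tag{2}$$

Every solution has $u=\sum_{a,b}\lambda_a\mu_bc_{ab}\in\operatorname{conv}C$. For $c=c_{ab}$, put $\delta_c=(1-\lambda_a)+(1-\mu_b)$. Requirement 2 gives

$$A_c(u)\ge\Delta\,\delta_c.\tag{3}$$

The next lemma is the general form of Example 1.

LEMMA 3. *Let $C$ be a table and $u\in\operatorname{conv}C$. Let $c\in C$ minimize $A_c(u)$, and put $\tau=\min\{1,A_c(u)/(2k)\}$. Either $\tau=0$ and $u=c$, or $u=(1-\tau)c+\tau v$ for some $v\in W$.*

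Proof of Lemma 3. Write $u=\sum_{\bar c\in C}\nu_{\bar c}\,\bar c$ as a convex combination. The case $\tau=0$ is immediate. If $\tau=1$, then

$$\phi(u)\ge\sum_iu_i(1-u_i)=\tfrac12\sum_{\bar c\in C}\nu_{\bar c}A_{\bar c}(u)\ge\tfrac12A_c(u)\ge k,$$

and we take $v=u$.

If $0<\tau<1$, put $v=c+(u-c)/\tau$. Since $|u_i-c_i|\le1-\nu_c\le A_c(u)/\Delta$, we have $|v_i-c_i|\le2k/\Delta\le\frac12$. Each coordinate moves from $c_i$ into the unit interval. Thus $v$ lies in the cube, and $\phi(v)=\|v-c\|_1=2k$. □

## 3. Representations of Products of Discrete Functions

Choose a layout for each factor, using the same $k$. For $J\subseteq\{1,\dots,m\}$ and $\boldsymbol c=(c_\ell)_{\ell\in J}$ with $c_\ell\in U_\ell$, define a probability vector on $\{0,1\}^J$ by

$$\pi_{\boldsymbol c}(z)=\prod_{\ell:z_\ell=1}t_\ell(c_\ell)\prod_{\ell:z_\ell=0}\big(1-t_\ell(c_\ell)\big).$$

Let $H_J$ be the convex hull of all points $(u,w)=(\boldsymbol c,\pi_{\boldsymbol c})$, and write $H$ when $J=\{1,\dots,m\}$. At each generating point of $H$, the products are given by the linear equations

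$$y_J=\sum_{z\in\{0,1\}^m}w(z)\prod_{\ell\in J}\big((1-z_\ell)f_\ell^-+z_\ell f_\ell^+\big).\tag{4}$$

A binary vector is an extreme point of the cube, so a point of $H$ with $u$ binary is a generating point. Any description of $H$, together with (4), is therefore a hull formulation of $X$.

### 3.1. Obtaining the Hull from Approximate Bounds

Fix a nonempty $J$, a table $C_\ell$ for each $\ell\in J$, and $z\in\{0,1\}^J$. A *bounding system* is a linear system in a variable $\eta$, auxiliary variables, and multipliers $(\lambda_\ell,\mu_\ell)_{\ell\in J}$ restricted to their simplices. For every $\boldsymbol c\in\prod_{\ell\in J}C_\ell$, it must satisfy two conditions.

- **(B1)** It has a solution in which the multipliers are the unit vectors selecting $\boldsymbol c$ and $\eta=\pi_{\boldsymbol c}(z)$.
- **(B2)** Every solution has $\eta\ge\pi_{\boldsymbol c}(z)\big(1-8\sum_{\ell\in J}\delta_{c_\ell}\big)$.

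Since (B1) concerns finitely many solutions, we may add variable bounds and assume that the system is bounded.

THEOREM 1. *Suppose that every choice of $J$, tables, and $z$ has a bounding system of size at most $s$. If layout $\ell$ has $\chi_\ell$ parts and length at most $D$, then $H$ has a description of size $O\big((s+D^2)\prod_\ell\chi_\ell\big)$.*

Proof of Theorem 1. Fix a nonempty set $I$ of factors and a table $C_\ell$ for each $\ell\in I$. We construct a small polytope $R_I\subseteq H_I$ containing all the points $(\boldsymbol c,\pi_{\boldsymbol c})$ from these tables.

*Construction.* For nonempty $J\subseteq I$, let $K_J$ consist of those $((u_\ell)_{\ell\in J},w)$ for which $w$ is a probability vector on $\{0,1\}^J$ and there are multipliers with two properties. They satisfy (2) for each $\ell\in J$, and for every $z$ they extend to a solution of the bounding system for $z$ with $\eta=w(z)$.

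By (B1), $K_J$ contains the points $(\boldsymbol c,\pi_{\boldsymbol c})$ from the tables. By (B2) and (3), every point of $K_J$ satisfies

$$w(z)\ge\pi_{\boldsymbol c}(z)\Big(1-\frac1{2km}\sum_{\ell\in J}A_{c_\ell}(u_\ell)\Big)\quad\text{for all }z\text{ and all }\boldsymbol c\in\prod_{\ell\in J}C_\ell.\tag{5}$$

Let $R_I$ consist of those $((u_\ell)_{\ell\in I},w)$ for which $w$ is a probability vector on $\{0,1\}^I$ and the following holds for every nonempty $J\subseteq I$. For $z'\in\{0,1\}^{I\setminus J}$, put $\rho_{z'}=\sum_zw(z,z')$. There must be vectors $u^{J,z'}$ with

$$\big(u^{J,z'},w(\cdot,z')\big)\in\rho_{z'}K_J\ \text{ for all }z',\qquad\sum_{z'}u^{J,z'}=(u_\ell)_{\ell\in J}.\tag{6}$$

These restrictions are linear and have size $O(s+D)$. Every point $(\boldsymbol c,\pi_{\boldsymbol c})$ from the tables satisfies them, with $u^{J,z'}=\rho_{z'}(c_\ell)_{\ell\in J}$.

*Containment in $H_I$.* Take $(u,w)\in R_I$. By (6) with $J=I$, each $u_\ell$ lies in $\operatorname{conv}C_\ell$. Lemma 3 supplies $c_\ell$, $\tau_\ell$, and, when $\tau_\ell>0$, a point $v_\ell$. Renumber so that $I=\{1,\dots,r\}$ and $\tau_1\le\dots\le\tau_r$. Put $\tau_0=0$ and $\tau_{r+1}=1$.

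Let $\pi_i=\pi_{(c_1,\dots,c_i)}$, with $\pi_0=1$. These vectors are strictly positive. Let $\mathcal Q_i$ be the cone of vectors $\pi_i\otimes\omega$, where $\omega\ge0$ is indexed by $\{0,1\}^{r-i}$. Then $\mathcal Q_{i+1}\subseteq\mathcal Q_i$. Among the members of $\mathcal Q_i$ that are coordinatewise at most $w$, there is a largest one, namely

$$\bar w_i=\pi_i\otimes\bar\omega,\qquad\bar\omega(z')=\min_z\frac{w(z,z')}{\pi_i(z)}.$$

We claim that $\bar w_i$ has weight at least $1-\tau_i$. This is clear if $i=0$ or $\tau_i=1$. Otherwise $A_{c_\ell}(u_\ell)=2k\tau_\ell$ for all $\ell\le i$. Take $J=\{1,\dots,i\}$ in (6), and apply (5) to each term with $\rho_{z'}>0$, after dividing that term by $\rho_{z'}$. Terms with $\rho_{z'}=0$ vanish. Multiplying back, summing over $z'$, and using that $A_{c_\ell}$ is affine gives

$$\sum_{z'}\bar\omega(z')\ge1-\frac1{2km}\sum_{\ell\le i}A_{c_\ell}(u_\ell)=1-\frac1m\sum_{\ell\le i}\tau_\ell\ge1-\tau_i,$$

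as claimed.

Starting from $w_{r+1}=0$, we now choose $w_i\in\mathcal Q_i$ of weight $1-\tau_i$, with $w_{i+1}\le w_i\le w$, for $i=r,\dots,0$. At step $i$, the vector $w_{i+1}$ lies in $\mathcal Q_i$ and is at most $w$. Hence $w_{i+1}\le\bar w_i$, and by the claim the segment between these two vectors contains a suitable $w_i$. The last vector $w_0$ has weight 1, so it equals $w$.

Each difference $w_i-w_{i+1}$ lies in $\mathcal Q_i$ and has weight $\tau_{i+1}-\tau_i$. Thus there are probability vectors $\omega_i$ such that

$$(u,w)=\sum_{i=0}^r(\tau_{i+1}-\tau_i)\,\big(c_1,\dots,c_i,v_{i+1},\dots,v_r,\ \pi_i\otimes\omega_i\big),\tag{7}$$

where terms with zero coefficient are omitted. Block $\ell$ on the right is $(1-\tau_\ell)c_\ell+\tau_\ell v_\ell=u_\ell$, as required.

Write $\omega_i$ as a convex combination of unit vectors $e_{z'}$. Each resulting point $(c_1,\dots,c_i,v_{i+1},\dots,v_r,\pi_i\otimes e_{z'})$ lies in $H_I$, because $v_\ell\in\operatorname{conv}F_\ell^{z'_\ell}$ whichever value $z'_\ell$ has. Therefore $R_I\subseteq H_I$.

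*Assembly.* Choose one part from every layout. Let $I$ index the chosen tables, and let $F_\ell^{z'_\ell}$ be the part chosen for $\ell\notin I$. Form the polytope

$$\big\{(u,\ w\otimes e_{z'}):((u_\ell)_{\ell\in I},w)\in R_I,\ \ u_\ell\in\operatorname{conv}F_\ell^{z'_\ell}\text{ for }\ell\notin I\big\},$$

taking $w=1$ if $I$ is empty. It lies in $H$ and has a description of size $O(s+D^2)$. Every generating point of $H$ belongs to one of these $\prod_\ell\chi_\ell$ polytopes, so $H$ is the convex hull of their union. □

### 3.2. Two Bounding Systems

The first system separates each value into a mantissa and an exponent. It adds the exponents, and multiplies the mantissas by the scaling device of Adams and Henry (2012).

LEMMA 4. *For tables of dimensions $p_\ell\times q_\ell$ and every $z$, there is a bounding system of size $O\big(B^2+\sum_\ell(p_\ell+q_\ell)\big)$.*

Proof of Lemma 4. Let $J=\{1,\dots,r\}$ and $\beta=2^{-1/m}$. Write the factor that cell $(a,b)$ of table $\ell$ contributes to $\pi_{\boldsymbol c}(z)$ as

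$$\beta^{e_\ell(a,b)}\sigma_\ell(a,b),\qquad e_\ell(a,b)\in\{0,\dots,mB\},\quad\beta<\sigma_\ell(a,b)\le1.$$

Restrict all variables to $[0,1]$, and set $\kappa_0=\psi_{0,0}=1$. For $\ell=1,\dots,r$, impose

$$\begin{aligned}
&\textstyle\sum_a\gamma_{\ell a}=\kappa_{\ell-1},\qquad\gamma_{\ell a}\le\lambda_{\ell a}&&\text{for all }a,\\
&\textstyle\kappa_\ell\ge\sum_a\sigma_\ell(a,b)\gamma_{\ell a}-(1-\mu_{\ell b})&&\text{for all }b,\\
&\textstyle\nu_{\ell e}\ge\sum_{a:\,e_\ell(a,b)=e}\lambda_{\ell a}-(1-\mu_{\ell b})&&\text{whenever }e\text{ occurs in column }b,\\
&\psi_{\ell,e+e'}\ge\psi_{\ell-1,e'}+\nu_{\ell e}-1&&\text{for }0\le e\le mB,\ 0\le e'\le(\ell-1)mB.
\end{aligned}$$

Finally, impose $\eta\ge\beta^e(\kappa_r+\psi_{r,e}-1)$ for $0\le e\le rmB$. Because the tables are sorted, the third family has at most $q_\ell+mB$ members for each $\ell$. This gives the stated size.

For (B1), let $\kappa_\ell$ be the product of the first $\ell$ selected mantissas, and let $\gamma_\ell=\kappa_{\ell-1}\lambda_\ell$. Let $\nu_\ell$ be the unit vector indicating the selected exponent of factor $\ell$, and let $\psi_\ell$ indicate the sum of the first $\ell$ such exponents. Each lower bound then holds with equality or has a nonpositive right side.

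For (B2), fix $\boldsymbol c$, with cells $(a_\ell,b_\ell)$, mantissas $\sigma_\ell$, and exponents $e_\ell$. Put $\delta=\sum_\ell\delta_{c_\ell}$ and $e^*=\sum_\ell e_\ell$. The first line gives $\gamma_{\ell a_\ell}\ge\kappa_{\ell-1}-(1-\lambda_{\ell a_\ell})$. The next two lines then give

$$\kappa_\ell\ge\sigma_\ell\kappa_{\ell-1}-\delta_{c_\ell},\qquad\nu_{\ell e_\ell}\ge1-\delta_{c_\ell}.$$

By induction, $\kappa_r\ge\prod_\ell\sigma_\ell-\delta$ and $\psi_{r,e^*}\ge1-\delta$. Since $\prod_\ell\sigma_\ell\ge\beta^m=\frac12$, we conclude that

$$\eta\ge\beta^{e^*}\Big(\prod_\ell\sigma_\ell-2\delta\Big)\ge\pi_{\boldsymbol c}(z)(1-4\delta).\qquad\square$$

For a single factor, a different rescaling avoids exponents altogether.

LEMMA 5. *For one $p\times q$ table and either value of $z$, there is a bounding system of size $O(p+q\log(p+1))$, regardless of $B$.*

Proof of Lemma 5. Put $g_{ab}=\pi_{c_{ab}}(z)>0$, and let $g_b^-$ and $g_b^+$ be the least and greatest entries in column $b$. Reversing the columns if $z=0$, we have $g_b^+\le g_{b+1}^-$. Define

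$$\alpha_{ab}=\prod_{j\le b}\max\Big\{1,\frac{g_{aj}}{4g_j^-}\Big\}.$$

By the greedy bound of Gilbert (1952), there are binary words $h_1,\dots,h_p$ of positive length $O(\log(p+1))$ that pairwise differ in at least a quarter of their positions. Introduce variables $\gamma,\xi\ge0$. For every column $b$, position $i$, and bit $o$, impose

$$\xi_b\ge\sum_a\frac{\gamma_a}{\alpha_{ab}}-1,\qquad\sum_{a:h_{ai}=o}\frac{\gamma_a}{\alpha_{ab}}\ge\sum_{a:h_{ai}=o}\lambda_a-(1-\mu_b),\tag{8}$$

$$\eta\ge\sum_a\frac{g_{ab}\gamma_a}{\alpha_{ab}}+3g_b^+\xi_b-4g_b^-(1-\mu_b).\tag{9}$$

For (B1) at cell $(a',b')$, take $\gamma_{a'}=\alpha_{a'b'}$ and all other $\gamma_a=0$. For each $b$, put $\rho=\alpha_{a'b'}/\alpha_{a'b}$ and $\xi_b=\max\{0,\rho-1\}$. Then (8) holds. There are four cases for (9).

- If $b=b'$, it holds with equality.
- If $b>b'$, then $\rho\le1$ and $\rho g_{a'b}\le4g_b^-$, so the right side is nonpositive.
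- If $b<b'$ and $\rho=1$, the right side is at most $g_b^+\le g_{a'b'}$.
- If $b<b'$ and $\rho>1$, at least one factor defining $\rho$ exceeds 1. Using $g_{a'j}\le g_{j+1}^-$, we get
$$\rho\le\frac14\prod_{b<j\le b'}\frac{g_{a'j}}{g_j^-}\le\frac{g_{a'b'}}{4g_b^+}.$$
The right side is then at most $4\rho g_b^+\le g_{a'b'}$.

For (B2), fix $c=c_{ab}$ and average the second inequality of (8) over all $i$, with $o=h_{ai}$. Each row other than $a$ appears in at most three quarters of these inequalities. Hence

$$\frac14\cdot\frac{\gamma_a}{\alpha_{ab}}+\frac34(1+\xi_b)\ge1-\delta_c,$$

so that $\gamma_a/\alpha_{ab}\ge1-4\delta_c-3\xi_b$. Substituting into (9) and using $g_b^-\le g_{ab}\le g_b^+$ gives $\eta\ge g_{ab}(1-8\delta_c)$. □

### 3.3. Variable and Constraint Counts

THEOREM 2. *Fix $m$ and $\varepsilon\in(0,\frac12]$. The set $X$ has hull formulations with*

*(a) $\lceil\log_2(n_\ell/(1-\varepsilon))\rceil$ binary variables for factor $\ell$ and size $(\sqrt n+B^2)(\log n)^{O(1)}$;*

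*(b) $\log_2n_\ell+O(\log\log n_\ell)$ binary variables for factor $\ell$ and size $O(\sqrt n+B^2)$.*

*If $m=1$, these sizes can be replaced by $\sqrt n(\log n)^{O(1)}$ and $O(\sqrt{n\log n})$, respectively, for arbitrary real values.*

Proof of Theorem 2. For (a), apply Theorem 1 with the layouts of Lemma 2(a) and the systems of Lemma 4. Here $s=O(\sqrt n+B^2)$, $D=O(\log n)$, and $\prod_\ell\chi_\ell=O((\log n)^{2m\Delta})$.

For (b), use Lemma 2(b) with $p_\ell=q_\ell=\lceil\sqrt{n_\ell}\rceil$, so that $\prod_\ell\chi_\ell=3^m$.

If $m=1$, use Lemma 5 in place of Lemma 4. In case (b), take $p=\lceil\sqrt{n\log_2n}\rceil$ and $q=\lceil n/p\rceil$. □

The count in (a) never exceeds $\lceil\log_2n_\ell\rceil+1$. It equals $\lceil\log_2n_\ell\rceil$ whenever (1) leaves at least a fraction $\varepsilon$ of the binary vectors spare.

Two remarks complete the correspondence with the models of Adams and Henry (2012). First, one bounded continuous factor, scaled to $\kappa\in[0,1]$, costs only a constant factor in size. Write $(u,w)$ as the sum of a point in $(1-\kappa)H$ and a point in $\kappa H$. For binary $u$, applying (4) to the second point yields $\kappa y_J$, and the system describes the convex hull of the enlarged set.

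Second, when $f_\ell$ is one-to-one, its argument can be recovered within the same order of size. For each table, append to (2) the inequalities $|x_\ell-\sum_ax(c_{ab})\lambda_a|\le M(1-\mu_b)$. Here $x(c)$ is the argument assigned to $c$, and $M$ is the range of the arguments. Fix $x_\ell$ on each $\operatorname{conv}F^z_\ell$, and take the convex hull over all parts. Adding this system determines $x_\ell$ for binary $u_\ell$ and leaves the projection onto $(u,y)$ unchanged. The hull property is not claimed for $x_\ell$.

## 4. Comparisons with Other Methods

We compare Theorem 2 first with all formulations, and then with a class that contains (1). Both bounds allow any number of binary variables and any assignment of values to binary vectors.

Both proofs use the same fact. Fixing $u$ to a feasible binary vector defines a face of the relaxation, and $y$ is constant on that face because $X$ is finite. Thus every member of $X$ occurs at an extreme point having $u$ binary.

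### 4.1. Arbitrary Formulations

The following bound adapts the parameter count of Fiorini et al. (2012) and Padrol (2016).

THEOREM 3. *If some $S_\ell$ consists of $n$ algebraically independent numbers, then every formulation of $X$ has at least $2\sqrt n-2$ inequalities.*

Proof of Theorem 3. Suppose that there are $s$ inequalities and that the equations define an affine space of dimension $d$. Since the system is bounded, some $d$ of the slacks serve as coordinates on this space. The other slacks and $y_\ell$ are affine functions of these coordinates, with

$$(s-d+1)(d+1)\le(s+2)^2/4$$

coefficients in total. At every extreme point, $y_\ell$ lies in the field generated by these coefficients. That field contains $S_\ell$, so $n\le(s+2)^2/4$. □

Arbitrarily small perturbations of $\{1,\dots,n\}$ can be chosen algebraically independent, and they admit every $B\ge\log_2n+1$. Theorem 2(b) therefore has the optimal worst-case order for $\log_2n+1\le B=O(n^{1/4})$. In that range, requiring the convex hull costs only a constant factor in worst-case size.

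### 4.2. Formulations with Rational Coefficients on the Remaining Variables

In (1), the data multiply only variables that are binary at every extreme point. Formulations of this kind cannot achieve the savings of Theorem 2.

THEOREM 4. *Suppose that the variables of a formulation split into two groups $v$ and $\zeta$, with $u$ among the former and $y_{\{1,\dots,m\}}$ among the latter. Suppose that $v$ is rational at every extreme point, and that all constraint coefficients on $\zeta$ are rational. If the $\sum_\ell n_\ell$ function values are algebraically independent, then the formulation has at least $\frac12\prod_\ell n_\ell$ inequalities.*

Proof of Theorem 4. Write $y$ for the full product, and let $s$ be the number of inequalities. The projection $P$ onto $v$ is a rational polytope of dimension $d\le s-1$. After a rational parametrization of its affine hull, we may assume that $P$ is full-dimensional.

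Use rational row operations on the equations to eliminate as many components of $\zeta$ as possible. Any remaining equation involves only $v$, and so holds identically. The system becomes

$$G\zeta\ge b(v),\qquad y=g^T\zeta+b_0(v),$$

where $G$ and $g$ are rational, while $b$ and $b_0$ are real affine maps. By duality, the least feasible $y$ for a given $v\in P$ is

$$\Psi(v)=b_0(v)+\max\{\alpha^Tb(v):\alpha\ge0,\ \alpha^TG=g^T\}.$$

On each maximal region $\Gamma$ where $\Psi$ is affine, we have $\Psi=b_0+\alpha_\Gamma^Tb$ for a dual extreme point $\alpha_\Gamma\in\mathbb Q^s$. These regions are projections of faces of the relaxation, so they are rational polytopes. If $\Gamma$ and $\Gamma'$ share a facet, then $(\alpha_\Gamma-\alpha_{\Gamma'})^Tb$ vanishes on that facet. It is therefore a real multiple of a rational affine function.

Choose a maximal linearly independent set among the differences $\alpha_\Gamma-\alpha_{\Gamma'}$ of adjacent regions. It has at most $s$ members. Write the corresponding functions as $\beta_ih_i$, with $\beta_i$ real and $h_i$ rational affine. Any two regions are joined by a chain of adjacent ones. Consequently, on every region, $\Psi$ equals one fixed affine function $\Psi_0$ plus a rational combination of the $\beta_ih_i$.

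The values of $\Psi$ at rational points thus lie in the rational span of the $\beta_i$ and the $d+1$ coefficients of $\Psi_0$. This span has dimension at most $2s$. By the fact stated at the start of this section, it contains all $\prod_\ell n_\ell$ products. These are distinct monomials in algebraically independent numbers, and hence are linearly independent over $\mathbb Q$. □

Within this class, (1) and its version with one multiplier per combination are optimal up to a factor of two. A smaller formulation for such data must place irrational coefficients on variables that are irrational at some extreme points.

## 5. Conclusions

Assigning spare binary vectors to the extreme values widens the convex hull above fractional points. The added room absorbs the error of a small approximate system, so that the hull can be described exactly. Table 1 summarizes the outcome for a fixed number $m\ge2$ of factors with $n$ values each.

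**Table 1** Binary variables, size, and strength

| Method | Binary variables per factor | Size | Strength |
|---|---|---|---|
| Adams and Henry (2012) | $\lceil\log_2n\rceil$ | $\Theta(n)$ | not locally ideal in general |
| One multiplier per combination | $\lceil\log_2n\rceil$ | $\Theta(n^m)$ | locally ideal |
| Theorem 2(a) | $\lceil\log_2(n/(1-\varepsilon))\rceil$ | $(\sqrt n+B^2)(\log n)^{O(1)}$ | hull formulation |
| Theorem 2(b) | $\log_2n+O(\log\log n)$ | $O(\sqrt n+B^2)$ | hull formulation |

The results are asymptotic. The constants are large, the constraint matrices must still hold all the data, and we make no computational claim.

Three questions remain open here. We do not know whether the dependence on $B$ can be removed for $m\ge2$, or whether the extra binary variable is needed when $n$ is a power of two. We also do not know whether every set of $n$ values has a locally ideal formulation of size $o(n)$. Theorem 4 excludes this only for a restricted class.

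## References

Adams, W.P., S.M. Henry. 2012. Base-2 expansions for linearizing products of functions of discrete variables. *Operations Research* **60**(6) 1477–1490.

An, Q., S.-C. Fang, H.-L. Li, T. Nie. 2018. Enhanced linear reformulation for engineering optimization models with discrete and bounded continuous variables. *Applied Mathematical Modelling* **58** 140–157.

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* **89** 3–44.

Fiorini, S., T. Rothvoß, H.R. Tiwary. 2012. Extended formulations for polygons. *Discrete & Computational Geometry* **48**(3) 658–668.

Gilbert, E.N. 1952. A comparison of signalling alphabets. *Bell System Technical Journal* **31**(3) 504–522.

He, T., M. Tawarmalani. 2022. Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442.

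Hrubeš, P., N. Talebanfard. 2021. On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996.

Kwan, M., L. Sauermann, Y. Zhao. 2022. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* **375**(6) 4209–4250.

Li, H.-L., H.-C. Lu. 2009. Global optimization for generalized geometric programs with mixed free-sign variables. *Operations Research* **57**(3) 701–713.

Lu, H.-C. 2017. Improved logarithmic linearizing method for optimization problems with free-sign pure discrete signomial terms. *Journal of Global Optimization* **68** 95–123.

Padrol, A. 2016. Extension complexity of polytopes with few vertices or facets. *SIAM Journal on Discrete Mathematics* **30**(4) 2162–2176.

Pashkovich, K., S. Weltge. 2015. Hidden vertices in extensions of polytopes. *Operations Research Letters* **43**(2) 161–164.

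Shitov, Y. 2014. Sublinear extensions of polygons. arXiv:1412.0728.

Vielma, J.P. 2018. Embedding formulations and complexity for unions of polyhedra. *Management Science* **64**(10) 4721–4734.
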